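\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rect}{rect}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of Unique Edge Set Recovery\\ from Few Fourier Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ongie and Jacob that the edge set of a piecewise constant image is uniquely determined by annihilation equations formed from its low-pass Fourier samples. The proof treats the image one line at a time. It uses the fundamental theorem of calculus and one greatest common divisor, and it needs no curve integrals, no normal vectors and no analysis of singular points. The same argument shows that half of the equations suffice when the edge set contains no horizontal line, and that the boundaries of disjoint regions may touch at no cost in samples.
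\end{abstract}

\section{Introduction}
The jumps of a piecewise constant signal on the circle can be located by linear algebra. They are the zeros of a trigonometric polynomial whose coefficients solve a Toeplitz system formed from a few Fourier samples. This principle goes back to Prony and underlies finite-rate-of-innovation sampling \cite{VMB}. In two dimensions the jumps fill out curves, and the Vandermonde argument for uniqueness is no longer available. Pan \emph{et al.}\ \cite{PBD} modeled such curves as zero sets of trigonometric polynomials and derived linear equations for their coefficients.

Ongie and Jacob \cite{OJ} proved a uniqueness theorem for this model. Suppose the regions of an image are bounded by disjoint connected trigonometric curves, and let $\Lambda$ be the frequency rectangle of the product $\mu$ of their minimal polynomials. Then the annihilation equations formed from the samples in $3\Lambda$ determine $\mu$ up to scaling. For larger filters, the solutions are the multiples of $\mu$ \cite[Theorems 1--3]{OJ}. Later work on structured low-rank recovery relies on this result \cite{OBJ,CCZ}, and we know of no second proof of it.

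The proof in \cite{OJ} uses Green's theorem to turn the equations into integrals against the unit normal of the edge set. For a solution $\eta$, a suitable test field then gives $\oint|\eta|^2|\nabla\mu|\,ds=0$. Since the curves may be singular, this rests on three results about their geometry. The divisibility property of the minimal polynomial is obtained by splitting the curve into irreducible components. The singular points are shown to be finite in number by induction on these components. Finally, the polynomial is shown to change sign across the curve, which identifies the normal \cite[Propositions 9--11]{OJ}.

Our purpose is to prove the theorem without this geometry. We rely on two observations, both about functions of one variable. First, the quantity to be tested already has a definite sign on each horizontal or vertical line. The lines never have to be assembled into a curve integral, and we get $\eta\nabla\mu=0$ at every edge point, singular or not. Second, the factor $\nabla\mu$ can be cancelled without knowing where it vanishes. Indeed $\eta\nabla\mu$ is a multiple of $\mu$, while along a line the derivative of $\mu$ vanishes to lower order than $\mu$ does. The whole proof consists of the identity \eqref{eq:weak} and \S\ref{app:div}, \S\ref{app:lines} and \S\ref{app:main}, and it quotes no result of \cite{OJ}.

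The test function we use is that of Ongie and Jacob. A similar choice appears earlier in the work of Lasserre and Putinar \cite{LP} on recovering algebraic boundaries from power moments, where singularities are handled by semialgebraic triangulation and Whitney's form of Stokes' theorem. See also Fatemi \emph{et al.}\ \cite{FAV} for that setting. Integration along lines is the first step in the textbook proof of Green's theorem. Our contribution is that this step, together with the cancellation above, is all the theorem requires.

\subsection{Notation}
Let $\T=\R/\Z$ and $j=\sqrt{-1}$, and write $\bm r=(x,y)$ for points of $\T^2$. For finite $\Lambda\subset\Z^2$, let $B_\Lambda$ be the space of trigonometric polynomials $\sum_{\bm k\in\Lambda}c[\bm k]e^{j2\pi\bm k\cdot\bm r}$. Sums of index sets are Minkowski sums, so $2\Lambda=\Lambda+\Lambda$, and $\Lambda'{:}\,\Lambda$ is the set of $\bm\ell\in\Lambda'$ with $\bm\ell-\Lambda\subseteq\Lambda'$. For a trigonometric polynomial $q\ne0$, let $\rect(q)$ be the smallest axis-parallel rectangle of $\Z^2$ containing its frequencies, and let $\deg q$ be its width plus its height. Extreme frequencies add under multiplication, so
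\begin{equation}
\rect(pq)=\rect(p)+\rect(q),\qquad \deg(pq)=\deg p+\deg q.
\label{eq:rect}
\end{equation}
Results of \cite{OJ} are numbered as in its arXiv version.

\section{Overview}
We begin with the computation in one dimension, then set up the image model and state the two propositions that carry the computation over to images.

\subsection{Review of the 1-D case}
Let $\mu$ be a real trigonometric polynomial in one variable which is positive on an arc $(a,b)$ and zero at its ends. Then $\mu'(a)\ge0\ge\mu'(b)$, so for any smooth $w$,
\begin{equation}
\int_a^b (w\mu')'\,dx=-w(a)\,|\mu'(a)|-w(b)\,|\mu'(b)|.
\label{eq:1d}
\end{equation}
If $w\ge0$ and a sum of such integrals is zero, then $w\mu'$ vanishes at every endpoint. Taking $w=|\eta|^2$ forces $\eta\mu'$ to vanish at the jumps. For an image, the Fourier samples give only the average of these sums over all horizontal lines. This is enough, because they all have the same sign.

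\subsection{Image model}
The definitions follow \cite{OJ}. A \emph{trigonometric curve} $C\subset\T^2$ is the zero set of a nonzero trigonometric polynomial, provided this set is infinite and has no isolated points. A \emph{minimal polynomial} for $C$ is a real-valued trigonometric polynomial with zero set $C$ whose degree is least among all trigonometric polynomials with that zero set. We consider images
\begin{equation}
f=\sum_{i=1}^n a_i\,1_{U_i},\qquad a_i\in\C\setminus\{0\},\qquad C_i:=\partial U_i=\{\mu_i=0\},
\label{eq:model}
\end{equation}
where each $U_i\subset\T^2$ is a region, i.e.\ a connected open set, and $C_i$ is a trigonometric curve with minimal polynomial $\mu_i$. No smoothness of $C_i$ is assumed. Since $\mu_i$ has no zero in $U_i$, we may choose its sign so that $\mu_i>0$ on $U_i$. The \emph{edge set} is $E=\bigcup_iC_i$, and we put
\[
\mu=\mu_1\cdots\mu_n,\qquad \Lambda=\rect(\mu).
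\]
Because $\mu$ is real, $\Lambda=-\Lambda$ and $\bm0\in\Lambda$.\footnote{For $n=1$ the proof also works when $\Lambda$ is the exact set of frequencies of $\mu$. For $n\ge2$ Theorem \ref{thm:min} would be false with that choice. If $U_2=U_1+(\frac12,0)$ and $a_2=-a_1$, then $\mu$ has only even frequencies in $x$, and $\widehat f$ vanishes at all such frequencies.}

\subsection{Annihilation property along lines}
Let $\widehat f[\bm k]=\int_{\T^2}f\,e^{-j2\pi\bm k\cdot\bm r}\,d\bm r$ and $\widehat{\nabla f}[\bm k]=j2\pi\bm k\,\widehat f[\bm k]$. Given finite sets $\Lambda',\Omega\subset\Z^2$, the \emph{annihilation equations} for the coefficients $d[\bm k]$ of an unknown $\eta\in B_{\Lambda'}$ are
\begin{equation}
\sum_{\bm k\in\Lambda'}d[\bm k]\,\widehat{\nabla f}[\bm\ell-\bm k]=\bm0\quad\text{for all }\bm\ell\in\Omega.
\label{eq:ann}
\end{equation}
Differentiating term by term shows that the left side equals $-\int f\,\nabla(\eta\,e^{-j2\pi\bm\ell\cdot\bm r})\,d\bm r$. Hence \eqref{eq:ann} is equivalent to
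\begin{equation}
\int_{\T^2}f\,\nabla(\eta\overline\psi)\,d\bm r=\bm0\quad\text{for all }\psi\in B_\Omega.
\label{eq:weak}
\end{equation}
We evaluate these integrals with the following result.

\begin{proposition}
\label{prop:lines}
Let $\nu$ be a real trigonometric polynomial, and let $U\subset\T^2$ be open, with $\partial U=\{\nu=0\}$ and $\nu>0$ on $U$. Let $\varphi$ and $w$ be smooth functions on $\T^2$, with $w$ real.
\begin{enumerate}
\item[(i)] If $\varphi=0$ on $\partial U$, then $\int_U\partial_x\varphi\,d\bm r=0$.
\item[(ii)] If $w\ge0$ on $\partial U$ and $\int_U\partial_x(w\,\partial_x\nu)\,d\bm r=0$, then $w\,\partial_x\nu=0$ on $\partial U$.
\end{enumerate}
The same holds with $\partial_y$ in place of $\partial_x$.
\end{proposition}

\subsection{Properties of minimal polynomials}
The only algebra we need is a rule for division and a rule for cancellation.

\begin{proposition}
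\label{prop:div}
Let $\nu$ be a minimal polynomial for a trigonometric curve $C$, and let $q$ be a trigonometric polynomial.
\begin{enumerate}
\item[(i)] If $q=0$ on $C$, then $\nu$ divides $q$.
\item[(ii)] If $q\nabla\nu=\bm0$ on $C$, then $q=0$ on $C$. When $C$ contains no horizontal line $\T\times\{y\}$, it is enough that $q\,\partial_x\nu=0$ on $C$.
\end{enumerate}
\end{proposition}

Proposition \ref{prop:div} is proved in Appendix \ref{app:alg}, and all other results in Appendix \ref{app:proofs}.

\section{Recovery of the edge set from low-pass samples}

\subsection{Sufficient conditions}
We first state the result for a filter of the smallest size. It contains Theorems 1 and 2 of \cite{OJ}.

\begin{theorem}[Ongie--Jacob]
\label{thm:min}
Let $f$ be as in \eqref{eq:model}, with the curves $C_i$ connected and pairwise disjoint. For $\Lambda'=\Lambda$ and $\Omega=2\Lambda$, the solutions $\eta$ of \eqref{eq:ann} are exactly the scalar multiples of $\mu$. These equations involve only the samples of $\widehat f$ in $3\Lambda$.
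\end{theorem}

This is a special case of the result for general filters, which is Theorem 3 of \cite{OJ}.

\begin{theorem}[Ongie--Jacob]
\label{thm:gen}
Let $f$ be as in Theorem \ref{thm:min}, let $\Lambda'\subset\Z^2$ be finite, and let $\Omega=\Lambda'+\Lambda$. Then $\eta\in B_{\Lambda'}$ solves \eqref{eq:ann} if and only if $\eta=\mu\gamma$ for a trigonometric polynomial $\gamma$. If $\Lambda'$ is a rectangle, then $\gamma\in B_{\Lambda':\Lambda}$.
\end{theorem}

The rectangular shape in the last sentence is left implicit in \cite{OJ}, and some such condition is needed. For example, let $\gamma$ be a binomial of high frequency chosen so that two terms of the product $\mu\gamma$ cancel, and let $\Lambda'$ consist of $\Lambda$ and the frequencies of $\mu\gamma$. Then $\gamma\notin B_{\Lambda':\Lambda}$.

\subsection{Fewer equations and intersecting boundaries}
Ongie and Jacob remark that their proof adapts to many intersecting configurations, with extra samples whose number depends on the geometry. Small changes to our proof give explicit statements of this kind, and also reduce the number of equations.

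\begin{theorem}
\label{thm:ext}
Let $f$ be as in \eqref{eq:model}, and suppose any two of the curves $C_i$ meet in at most finitely many points. The conclusion of Theorem \ref{thm:gen} holds
\begin{enumerate}
\item[(a)] with $\Omega=\Lambda'+\Lambda$ if the regions $U_i$ are pairwise disjoint;
\item[(b)] with $\Omega=\Lambda'+2\Lambda$ in general.
\end{enumerate}
Moreover, if $E$ contains no horizontal line, then the $\partial_x$ component of \eqref{eq:ann} alone suffices, both here and in Theorems \ref{thm:min} and \ref{thm:gen}.
\end{theorem}

Thus the samples in $3\Lambda$ suffice for boundaries that touch, and those in $4\Lambda$ for boundaries that cross. In neither case do the boundaries have to be connected.

\section{Edge set aware recovery of the amplitudes}
Once $\mu$ is known, the same argument with $\eta=1$ determines the image.

\begin{theorem}
\label{thm:amp}
Let $f$ be as in Theorem \ref{thm:min}, and suppose $\T^2\setminus E$ has $n+1$ connected components. If $g\in L^1(\T^2)$ satisfies $\mu\nabla g=\bm0$ as a distribution and $\widehat g=\widehat f$ on $\Lambda$, then $g=f$ almost everywhere.
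\end{theorem}

The hypothesis holds for disjoint regions on a connected background. This companion result is Theorem 4 of \cite{OJ}, where it is stated without a count of the components. The argument given there identifies the components with the regions $U_i$. We make no claim about the amplitudes when a singular curve encloses further components. Theorems \ref{thm:min}--\ref{thm:ext} carry no such restriction.

\section{Discussion}
We have shown that uniqueness of the edge set follows from two facts in one variable: a function that is positive on an arc and zero at its ends has slopes of known sign there, and differentiation lowers the order of a zero. The only fact about plane curves in the proof is that coprime polynomials have finitely many common zeros. Cusps and self-intersections are treated like all other points, and there is no need to check that the product $\mu$ is itself minimal.

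We have not settled the two conjectures on edge recovery in \cite{OJ}. One asks whether the number of samples can be lowered to the bound obtained by counting equations. The other concerns arbitrary trigonometric edge sets, where the boundary of a region may be only part of a trigonometric curve.

\appendix
\section{Algebraic Properties of Minimal Polynomials}
\label{app:alg}
Trigonometric polynomials are Laurent polynomials in $e^{j2\pi x}$ and $e^{j2\pi y}$. They form a unique factorization domain whose units are the elements of degree zero. Two polynomials in $\C[z_1,z_2]$ without a common factor have finitely many common zeros \cite[\S1.6]{Fulton}. Multiplying by monomials, we see that the same is true of two coprime trigonometric polynomials on $\T^2$.

\subsection{Division and cancellation (Proof of Proposition \ref{prop:div})}
\label{app:div}
(i) Let $\gamma=\gcd(\nu,q)$. A point of $C$ where $\gamma\ne0$ is a common zero of the coprime pair $\nu/\gamma$, $q/\gamma$, so there are finitely many such points. As $C$ has no isolated points, continuity gives $\gamma=0$ on all of $C$. Since $\gamma$ divides $\nu$, it has no other zeros. Minimality now gives $\deg\gamma\ge\deg\nu$. Hence $\nu/\gamma$ is a unit by \eqref{eq:rect}, and $\nu$ divides $q$.

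(ii) Let $\bm r\in C$, and choose $\bm v\in\R^2$ so that $m(t)=\nu(\bm r+t\bm v)$ is not identically zero. Being analytic, $m$ has a zero of finite order $p\ge1$ at $t=0$. By (i), $q\,(\bm v\cdot\nabla\nu)=\rho\,\nu$ for some trigonometric polynomial $\rho$, so
\[
q(\bm r+t\bm v)\,m'(t)=\rho(\bm r+t\bm v)\,m(t).
\]
At $t=0$ the right side vanishes to order at least $p$, and $m'$ to order exactly $p-1$. Therefore $q(\bm r)=0$. If $C$ contains no horizontal line, we can always take $\bm v=(1,0)$. \qed

\subsection{Remarks on the definitions}
This subsection is not used in the proofs. It shows that other readings of the image model give nothing more general.

The proof of Proposition \ref{prop:div} does not use that $\nu$ is real. So any $\nu$ of least degree with zero set $C$ divides every trigonometric polynomial vanishing on $C$. It is therefore unique up to a unit, and minimal in width and height separately, as in \cite{OJ}. Taking $q=\overline\nu$ shows that $c\,e^{j\pi\bm k\cdot\bm r}\nu$ is real for some $c\neq0$ and $\bm k\in\Z^2$. This may introduce half-integer frequencies, which the appendix of \cite{OJ} admits, and Proposition \ref{prop:div} is unaffected by the extra factor.

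Let $\nu$ be a real minimal polynomial in this wider sense. Let $U$ be open, possibly disconnected, with $\partial U=C$, and suppose every point of $C$ is a limit of points outside $\overline U$, as the outward normal in \cite{OJ} presupposes. For $\gamma=\gcd(\nu,|\nabla\nu|^2)$ we have $(\nu/\gamma)\nabla\nu=\bm0$ on $C$, so $\gamma$ is a unit by Proposition \ref{prop:div}. Thus $S=C\cap\{\nabla\nu=\bm0\}$ is finite. Lift everything to $\R^2$. Both factors of $(2\cdot1_U-1)\sgn\nu$ change sign across $C\setminus S$, so this product extends to a locally constant function on the connected set $\R^2\setminus S$. Hence $U=\{\pm\nu>0\}$. In particular $\sgn\nu$ is periodic, so the frequencies of $\nu$ are integers. Theorems \ref{thm:min} and \ref{thm:gen} use the connectedness of $U_i$ only to fix the sign of $\mu_i$ on it, so they cover these sets as well.

\section{Proofs of Theorems}
\label{app:proofs}

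\subsection{Proof of Proposition \ref{prop:lines}}
\label{app:lines}
Let $U_y=\{x\in\T:(x,y)\in U\}$. If $U_y$ is nonempty, then $\nu(\cdot,y)$ has finitely many zeros, and these include the boundary points of $U_y$. So $U_y$ is either the whole circle or a finite union of disjoint arcs $(a,b)$ with $(a,y),(b,y)\in\partial U$. By the fundamental theorem of calculus,
\[
I(y):=\int_{U_y}\partial_x\varphi\,dx=\sum_{(a,b)}\big[\varphi(b,y)-\varphi(a,y)\big],
\]
where the sum is empty if $U_y$ is $\emptyset$ or $\T$. By Fubini's theorem $\int_U\partial_x\varphi\,d\bm r=\int_\T I(y)\,dy$, which proves (i).

For (ii) take $\varphi=w\,\partial_x\nu$. As in \eqref{eq:1d}, each endpoint contributes $-|\varphi|$ to $I(y)$, so $I\le0$. Suppose $\varphi(\bm r)\ne0$ for some $\bm r\in\partial U$. Then $\nu$ changes sign at $\bm r$ along the horizontal line. Choose a small closed rectangle $R$ centered at $\bm r$ with $\varphi\ne0$ on $R$ and $\nu<0$ on one vertical side. The open set $U$ meets the interior of $R$. So for all $y$ in some interval, the segment across $R$ at height $y$ contains a point of $U$ and a point outside $U$. It then contains an endpoint of an arc, which gives $I(y)<0$. This contradicts $\int_\T I(y)\,dy=0$. \qed

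\subsection{Proof of Theorems \ref{thm:min} and \ref{thm:gen}}
\label{app:main}
If $\mu$ divides $\eta$, then $\eta\overline\psi$ vanishes on every $C_i$, and \eqref{eq:weak} holds by Proposition \ref{prop:lines}(i).

Conversely, let $\eta$ be a solution and fix $i$. The real polynomial $\mu/\mu_i$ has no zero on the connected set $C_i$. Let $\tau=\pm\mu/\mu_i$, with the sign chosen so that $\tau>0$ on $C_i$. By \eqref{eq:rect}, $\psi=\eta\,\tau\,\partial_x\mu_i$ lies in $B_{\Lambda'+\Lambda}$. Since $\tau$ vanishes on the other curves, \eqref{eq:weak} and Proposition \ref{prop:lines}(i) give
\[
0=\int_{\T^2}f\,\partial_x(\eta\overline\psi)\,d\bm r=a_i\int_{U_i}\partial_x\big(\tau|\eta|^2\,\partial_x\mu_i\big)\,d\bm r.
\]
Proposition \ref{prop:lines}(ii) with $w=\tau|\eta|^2$ shows that $\eta\,\partial_x\mu_i=0$ on $C_i$. The same holds for $\partial_y$, so $\eta=0$ on $C_i$ by Proposition \ref{prop:div}(ii).

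Thus $\eta$ vanishes on $E$, and $\mu_1$ divides $\eta$ by Proposition \ref{prop:div}(i). The quotient still vanishes on $C_2,\dots,C_n$, where $\mu_1\ne0$. Repeating this step gives $\eta=\mu\gamma$. If $\Lambda'$ is a rectangle and $\eta\ne0$, then $\rect(\gamma)+\Lambda=\rect(\eta)\subseteq\Lambda'$, so $\gamma\in B_{\Lambda':\Lambda}$. For $\Lambda'=\Lambda$ this says that $\gamma$ is constant. \qed

\subsection{Proof of Theorem \ref{thm:ext}}
We change only the choice of $\tau$ in \S\ref{app:main}. In case (a), the open set $U_i$ misses the closures of the other regions. Hence $\mu/\mu_i$ has no zero in the connected set $U_i$, and one choice of $\tau=\pm\mu/\mu_i$ is nonnegative on $C_i$. In case (b) take $\tau=(\mu/\mu_i)^2$, for which $\psi\in B_{\Lambda'+2\Lambda}$.

The proof cancels the factors $\tau$ and $\mu_m$, $m\ne i$, on $C_i$. These may now vanish there, but only at finitely many points. Since $C_i$ has no isolated points, the cancellations remain valid by continuity. Finally, if $E$ contains no horizontal line, Proposition \ref{prop:div}(ii) needs only $\eta\,\partial_x\mu_i=0$ on $C_i$, so the $\partial_y$ equations are never used. \qed

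\subsection{Proof of Theorem \ref{thm:amp}}
Let $V$ be the space of locally constant functions on $\T^2\setminus E$, which has dimension $n+1$. The set $E$ has measure zero and $\nabla g=\bm0$ off $E$. A distribution with zero gradient on a connected open set is constant, so $g-f$ agrees almost everywhere with an element of $V$.

Suppose $h=b_0+\sum_ib_i1_{U_i}$ has $\widehat h=0$ on $\Lambda$. Then $\eta=1$ solves \eqref{eq:ann} for $h-b_0$, with $\Lambda'=\{\bm0\}$ and $\Omega=\Lambda$. If $b_i\ne0$ for some $i\ge1$, the second paragraph of \S\ref{app:main} gives $1=0$ on $C_i$. So $b_1=\dots=b_n=0$, and then $b_0=\widehat h[\bm0]=0$. It follows that $1,1_{U_1},\dots,1_{U_n}$ form a basis of $V$, and that the only element of $V$ whose samples vanish on $\Lambda$ is zero. Hence $g=f$ almost everywhere. \qed

\end{document}
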